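# Sharp Sample Sizes for Kernel Approximation via Empirical Orthogonal Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Features for a kernel can be built from the eigenfunctions of an estimated data distribution. A fitted parametric model gives the empirical orthogonal decomposition of Mukuta and Harada, and the empirical measure gives kernel PCA. We determine how many samples each estimate needs before its $D$ features attain the optimal error $\varepsilon$. For the Gaussian kernel and any density with Gaussian tails, including every nondegenerate Gaussian mixture, kernel PCA has a sharp threshold at $\varepsilon^{-\theta}$ samples. The exponent $\theta<1$ is explicit and depends only on the largest tail variance. Above the threshold the error is $(1+o(1))\varepsilon$, and at every smaller positive exponent it is larger by a power of $1/\varepsilon$. No method that must also handle truncations of the density has a lower threshold. In contrast, a correctly specified Gaussian or mixture fit needs only slightly more than $\log^2(1/\varepsilon)$ samples, and this order is optimal. The proofs rest on a volume law for the eigenvalues, which holds even when the eigenfunctions have no closed form.

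## 1. Introduction

Kernel methods scale to large datasets when the kernel is replaced by an inner product of $D$ features. The best features are the leading eigenfunctions of the kernel under the data distribution, which is unknown. Mukuta and Harada [10] proposed fitting a Gaussian or a Gaussian mixture and decomposing the kernel under the fit. They observed that the Nyström method [21] does the same with the empirical measure. In their experiments, the Gaussian fit and the Nyström method were about equally accurate.

This comparison raises a question. *How many samples does each estimate need before its eigenfunctions are as good as the true ones?* To separate the sample size $N$ from the feature dimension $D$, we keep the leading $D$ eigenfunctions of the empirical measure. This is uncentered kernel PCA, and it is the Nyström method when $N=D$.

We answer the question for the kernel $k(x,y)=e^{-|x-y|^2/2}$ in any fixed dimension $d$, as $D\to\infty$. Let $\varepsilon$ be the optimal error with $D$ features. For a Gaussian mixture, let $\sigma^2$ be the largest eigenvalue of any component covariance, and put

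$$
2\sinh\frac{\omega}{2}=\frac1\sigma,\qquad \theta=\frac{\tanh(\omega/2)}{\omega/2}\in(0,1). \tag{1}
$$

We prove the following results.

- Kernel PCA with $N=\varepsilon^{-\tau+o(1)}$ samples has error $(1+o(1))\varepsilon$ if $\tau>\theta$. If $0<\tau<\theta$, its error exceeds $\varepsilon^{1-\eta}$ for some $\eta>0$ (Theorem 3.9).
- Below this threshold, every method loses a power of $1/\varepsilon$ either on the distribution or on a truncation of it (Theorem 3.9).
- A correctly specified fit has error $(1+o(1))\varepsilon$ once $N/\log^2(1/\varepsilon)\to\infty$. This order cannot be improved, even for isotropic Gaussians (Theorem 3.10).
- The ratio $D/\log^d(1/\varepsilon)$ converges to the volume of a region in $\mathbb C^d$ (Theorem 3.4). The two sample sizes are therefore $\exp(\Theta(D^{1/d}))$ and $D^{2/d}$.

## 2. Related work

### 2.1. Features from a fitted distribution

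The bound in [10] is the eigenvalue tail of the fit plus its $L^1$ distance from the true density. For a parametric fit, it certifies error $O(\varepsilon)$ only when $N\gtrsim\varepsilon^{-2}$. For the empirical measure it is vacuous. Daskalakis *et al.* [6] analyze Mercer truncation when the input distribution is known.

### 2.2. Kernel PCA

Shawe-Taylor *et al.* [15] and Blanchard *et al.* [4] bound the excess reconstruction error. The closest results for general bounded kernels are those of Rudi *et al.* [13] and Sterge *et al.* [17]. In our setting they give error $\varepsilon$ from $\varepsilon^{-1}$ samples, up to logarithmic factors in both quantities. We lower the exponent from $1$ to $\theta$, reduce the error factor to $1+o(1)$, and prove a matching lower bound.

Reiß and Wahl [12] and Milbradt and Wahl [9] obtain relative bounds under sub-Gaussian assumptions on the normalized principal components. For exponentially decaying eigenvalues, [9] gives error $O(\varepsilon)$ whenever $N\ge CD$. Our lower bound shows that this conclusion fails for the Gaussian kernel on Gaussian data, even at sample sizes exceeding every power of $D$.

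### 2.3. Approximation theory

Several of our tools adapt classical ideas. The extremal function in Section 3.2 follows Siciak [16]. Lemma 3.5 is a version of the principle of Mhaskar and Saff [8] that weighted polynomials live on a definite interval. Counting dimensions through reproducing kernels goes back to Landau [7], and Bandtlow and Nivoche [2] use it for widths of holomorphic classes on bounded domains. Logarithmic eigenvalue asymptotics for convolution kernels go back to Widom [20]. The truncation in Lemma 3.8 resembles the treatment of importance sampling by Chatterjee and Diaconis [5].

## 3. Proposed analysis

### 3.1. Setting

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, with complex scalars, and let $k_x=k(\cdot,x)$. An orthonormal basis of a subspace $S\subset\mathcal H$ defines features and an approximate kernel $k_{\rm app}$. Their error under a distribution $\nu$ is

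$$
R_\nu(S)=\int (k-k_{\rm app})(x,x)\,d\nu=\operatorname{tr}(T_\nu P_{S^\perp}),\qquad T_\nu=\int k_x\otimes k_x\,d\nu .
$$

This is the quantity through which [10] bounds the Gram matrix error. Its minimum over $\dim S=D$, denoted $R^*_\nu(D)$, is attained by the span $S_\nu$ of $D$ leading eigenvectors of $T_\nu$. Both methods output $S_\nu$ for an estimate $\nu$ of the true distribution $\mu$.

**Definition 3.1.** *A distribution $\mu$ has Gaussian tails if its density $p$ satisfies*

$$
|\log p(x)+Q(x)|\le\eta|x|^2+C_\eta\quad\text{for every }\eta>0,
$$

*where $Q$ is even, homogeneous of degree two and positive away from the origin, and $\sqrt Q$ is Lipschitz. We define $\sigma$ by $\min_{|v|=1}Q(v)=1/(2\sigma^2)$, and $\omega,\theta$ by (1).*

A finite mixture with covariances $\Sigma_j\succ0$ qualifies, with $Q(x)=\min_j x^T\Sigma_j^{-1}x/2$. So does any bounded random vector plus independent nondegenerate Gaussian noise.

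We fix such a $\mu$ and rotate so that the minimum of $Q$ on the sphere is attained on the first axis. Let $\mu_a$ be $\mu$ conditioned on $\{Q\le a\}$, with $\mu_\infty=\mu$. For fixed $t>0$ and a parameter $L\to\infty$, the definition gives

$$
\mu(Q>tL)\le e^{-tL+o(L)},\qquad \mu_{tL}\le2\mu,\qquad \int\min(1,e^{Q-L})\,d\mu\le e^{-L+o(L)}. \tag{2}
$$

Positive constants $c,C$ may change between occurrences and do not depend on $L$. We write $\|f\|$ for the norm in $\mathcal H$ and $\|f\|_\nu$ for the norm in $L^2(\nu)$.

The map $f\mapsto F(z)=f(z)e^{z\cdot z/2}$ identifies $\mathcal H$ with the Fock space of entire functions, whose kernel is $e^{z\cdot\bar w}$ [3]. Let $\kappa_z$ be the normalized reproducing vector at $z\in\mathbb C^d$, and put

$$
[f](z)=|\langle f,\kappa_z\rangle|^2=|f(z)|^2e^{-2|\operatorname{Im}z|^2}.
$$

Then $[f]\le\|f\|^2$ and $[\kappa_w](z)=e^{-|z-w|^2}$. Let vol be Lebesgue measure on $\mathbb C^d$ divided by $\pi^d$. For every positive operator $A$,

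$$
\|f\|^2=\int[f]\,d\mathrm{vol},\qquad \operatorname{tr}A=\int\langle A\kappa_z,\kappa_z\rangle\,d\mathrm{vol}(z). \tag{3}
$$

The unitary shifts $W_h:F(z)\mapsto F(z+h)e^{-\bar h\cdot z-|h|^2/2}$ satisfy $[W_hf](z)=[f](z+h)$ and

$$
\langle f,\kappa_w\rangle\kappa_w=\int e^{-|h|^2/2}\,W_{-w}W_hW_wf\;d\mathrm{vol}(h). \tag{4}
$$

For $w=0$, this is the reproducing formula for $h\mapsto F(z+h)$ at the point $-z$. The general case follows by conjugation.

If $\nu\le2\mu$, then

$$
\langle T_\nu\kappa_w,\kappa_w\rangle=\int e^{-|x-w|^2}d\nu(x)\le Ce^{-c|w|^2}. \tag{5}
$$

By (3), the eigenvalues of $T_\nu$ not exceeding $\lambda\le1/2$ therefore have sum at most

$$
\int\min(\lambda,Ce^{-c|w|^2})\,d\mathrm{vol}(w)\le C\lambda\log^d(1/\lambda). \tag{6}
$$

We also use the two-constants theorem [11]: a subharmonic function that is bounded above is at most the average of its boundary bounds with respect to harmonic measure.

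### 3.2. Analysis of the optimal error

We first pass from mean-square bounds to pointwise bounds.

**Lemma 3.2.** *Fix $t\in(0,\infty]$ and $K>0$. Uniformly over $f\in\mathcal H$ and real $x$ with $Q(x)\le tL$,*

$$
|f(x)|^2\le e^{Q(x)+o(L)}\big(\|f\|_{\mu_{tL}}^2+e^{-KL}\|f\|^2\big).
$$

*Proof.* The claim is trivial if $Q(x)>KL$, so assume otherwise. Within a bounded distance of $x$ there is a unit ball $B\subset\{Q\le tL\}$ on which $p\ge e^{-Q(x)-o(L)}$. For large $|x|$, we obtain it by moving a fixed distance toward the origin and using that $\sqrt Q$ is Lipschitz. For bounded $|x|$, we take the ball at the origin.

By translation invariance, $f(x+u)e^{|u|^2/2}=\sum_\alpha c_\alpha u^\alpha/\sqrt{\alpha!}$ with $\sum|c_\alpha|^2=\|f\|^2$. Let $P$ be the part of degree less than $m$. For bounded $u$, the remainder is at most $C^m\|f\|/\sqrt{m!}$. Expanding $P$ in Legendre polynomials on a cube inside $B-x$ gives $|P(0)|\le C^m\|P\|_{L^2(B-x)}$. Hence

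$$
|f(x)|^2\le C^m\int_B|f|^2+C^m\|f\|^2/m!.
$$

Take $m=\lceil L/\sqrt{\log L}\rceil$, so that $m=o(L)$ and $\log(m!)/L\to\infty$. □

For $t\in(0,\infty]$, define

$$
\mathcal A_t(L)=\big\{f:\ \|f\|\le1,\ \ [f](x)\le e^{Q(x)-L}\text{ for all real }x\text{ with }Q(x)\le tL\big\}.
$$

These classes shrink as $t$ or $L$ grows. They are nearly invariant under small complex shifts.

**Lemma 3.3.** *For $t\in(0,\infty]$ and $\eta\in(0,1)$, there is $\delta>0$ such that $W_h\mathcal A_t(L)\subset\mathcal A_t((1-\eta)L)$ for all $L$ and all $|h|\le\delta\sqrt L$.*

*Proof.* For $f\in\mathcal A_t(L)$, put $v(z)=L^{-1}\log|f(\sqrt Lz)|^2\le2|\operatorname{Im}z|^2$. It suffices to show that $v(x+h)\le Q(x)-1+\eta$ when $|h|\le\delta$ and $Q(x)\le(1-\eta)\min(t,1)$.

Choose $r\le1$ so that $Q$ increases by at most $\frac\eta2\min(t,1)$ within distance $2r$ of these $x$. Let $\delta<r$ and write $h=\xi+ibu$, where $\xi$ is real, $b\ge0$, and $u$ is a real unit vector. The function $w\mapsto v(x+\xi+wu)$ is subharmonic on the upper half-disc of radius $r$. It is at most $Q(x)-1+\eta/2$ on the diameter and at most $2$ on the arc. The harmonic measure of the arc at $ib$ is $O(\delta/r)$, so a small $\delta$ suffices. □

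Next, define

$$
g_t(z)=\lim_{L\to\infty}\frac1L\log\sup_{f\in\mathcal A_t(L)}[f](\sqrt Lz),\qquad \Omega_t=\{g_t<0\},\qquad\Omega=\Omega_\infty .
$$

To see that the limit exists, take $f_i\in\mathcal A_t(L_i)$ and $a_i^2=L_i/(L_1+L_2)$. Since $k(x,y)=k(a_1x,a_1y)k(a_2x,a_2y)$, the theorem on product kernels [1] shows that $f_1(a_1z)f_2(a_2z)$ has norm at most one. It therefore lies in $\mathcal A_t(L_1+L_2)$, and the logarithm of the supremum is superadditive in $L$. This logarithm lies in $[-L,0]$ because $e^{-L/2}\kappa_w\in\mathcal A_t(L)$ for every $w$. Fekete's lemma applies.

The sets $\Omega_t\subset\Omega$ are Borel. They are bounded because $\kappa_{\sqrt Lz}\in\mathcal A_\infty(L)$ when $|z|$ is large.

**Theorem 3.4.**

*(a) If $R_\mu(S_L)\le e^{-L}$ along a sequence $L\to\infty$, then $\|P_{S_L}\kappa_{\sqrt Lz}\|\to1$ for every $z\in\Omega$.*

*(b) For $t\in(0,\infty]$, $\eta>0$ and large $L$, some subspace $S$ satisfies $\dim S\le(\operatorname{vol}\Omega_t+\eta)L^d$ and $R_{\mu_{tL}}(S)\le e^{-L}$.*

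*(c) If $L=\log(1/R^*_\mu(D))$, then $D/L^d\to\operatorname{vol}\Omega$.*

*Proof.* (a) Every unit vector $f\in S_L^\perp$ has $\|f\|_\mu^2\le e^{-L}$. By Lemma 3.2, $e^{-o(L)}f\in\mathcal A_\infty(L)$, uniformly in $f$. Thus

$$
\|P_{S_L^\perp}\kappa_{\sqrt Lz}\|^2=\sup_f[f](\sqrt Lz)\le e^{Lg_\infty(z)+o(L)}\to0.
$$

(b) Fix a small $\beta>0$ and put $M=(1+3\beta)L$ and $\nu=\mu_{tL}$. Let $S$ be spanned by the eigenvectors of $T_\nu$ with eigenvalues above $e^{-(1+\beta)L}$. The error bound follows from (6).

Let $z\notin\Omega_t$ and $w=\sqrt Mz$. Choose $f\in\mathcal A_t(M)$ with $[f](w)=e^{-o(L)}$. For $|h|\le\delta\sqrt M$, Lemma 3.3 puts $W_hf$ in $\mathcal A_t((1+2\beta)L)$. The same holds for $W_{-w}W_hW_wf$, because $[W_{-w}W_hW_wf]=[W_hf]$. The remaining values of $h$ contribute a vector of norm at most $e^{-cL}$ to (4). Dividing (4) by $\langle f,\kappa_w\rangle$ and using (2), we obtain a vector $u$ with

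$$
\|\kappa_w-u\|\to0,\qquad \|u\|_\nu^2\le e^{-(1+2\beta)L+o(L)}.
$$

Since $P_S\preceq e^{(1+\beta)L}T_\nu$, it follows that $\|P_S\kappa_w\|\to0$.

For every $z$, (5) gives $\|P_S\kappa_{\sqrt Mz}\|^2\le\min(1,Ce^{M(1-c|z|^2)})$. Dominated convergence in (3) yields $\dim S\le(\operatorname{vol}\Omega_t+o(1))M^d$, which proves (b) for small $\beta$.

(c) The lower bound on $D$ follows from (a), (3) and Fatou's lemma. The upper bound follows from (b), since $R^*_\mu$ is strictly decreasing. □

### 3.3. Gaussian case

In this subsection $d=1$ and $\mu=N(0,\sigma^2)$. By Zhu *et al.* [22], the eigenvalues are $(1-e^{-\omega})e^{-n\omega}$, and the unit eigenvectors in $\mathcal H$ are

$$
e_n(x)=C_\sigma\,e^{-n\omega/2}e^{x^2/(4\sigma^2)}\varphi_n\big(\sqrt{\sinh\omega}\;x\big). \tag{7}
$$

Here $\varphi_n$ is the orthonormal Hermite function. We use three classical facts [14, 18]:

- $|\varphi_n|\le1$ on $\mathbb R$.
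- The zeros of $\varphi_n$ are real and simple. After division by $\sqrt{2n}$, their distribution tends to the semicircle law on $[-1,1]$.
- $n^{-1}\log|\varphi_n(\sqrt{2n}\cosh\zeta)|^2\to\operatorname{Re}(2\zeta-\sinh2\zeta)$ locally uniformly for $\operatorname{Re}\zeta>0$.

Put $\ell^2=2/(\omega\sinh\omega)$, so that $\ell^2/(2\sigma^2)=\theta$. We use elliptic coordinates $z=\ell\cosh\zeta$, where $\zeta=s+i\phi$ and $s\ge0$. Define

$$
V(z)=\operatorname{Re}\Big(\theta\cosh^2\zeta-1-\frac{\sinh2\zeta-2\zeta}{\omega}\Big)-2(\operatorname{Im}z)^2.
$$

With $L=n\omega$, the facts above give

$$
[e_n](x)\le Ce^{x^2/(2\sigma^2)-L}\quad(x\in\mathbb R),\qquad \frac1L\log[e_n](\sqrt Lz)\to V(z)\quad(s>0), \tag{8}
$$

and the convergence is locally uniform. Expanding the real part gives

$$
V(z)=V_0(s)-2\ell^2\sinh^2\!\big(s-\tfrac\omega2\big)\sin^2\phi,\qquad V_0(s)=\theta\cosh^2s-1-\frac{\sinh2s-2s}{\omega}. \tag{9}
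$$

Moreover, $V_0(\omega/2)=0$ and $V_0'(s)=\frac2\omega\sinh(2s)\,(\tanh\frac\omega2-\tanh s)$. Thus $V\le0$, with equality exactly on the boundary of the ellipse

$$
\mathcal E=\{0\le s<\omega/2\}.
$$

Near that boundary, $V=O((s-\omega/2)^2)$.

**Lemma 3.5.** *Suppose that $f$ is entire, $[f]\le1$ on $\mathbb C$, and $[f](x)\le e^{x^2/(2\sigma^2)-L}$ on $\mathbb R$. Then $[f](\sqrt Lz)\le e^{LV(z)}$ on $\overline{\mathcal E}$.*

*Proof.* The function $L^{-1}\log[f](\sqrt Lz)-V(z)$ is subharmonic on the cylinder $0<s<\omega/2$, because the terms in $(\operatorname{Im}z)^2$ cancel. It is nonpositive on both boundary circles. □

### 3.4. Gaussian mixture case

We return to a general $\mu$ with Gaussian tails. Its eigenfunctions are not explicit, but we only need to understand $\Omega$ near the first complex axis. Write $z=(z_1,z')$, and note that $Q(x)\ge x_1^2/(2\sigma^2)$, with equality on the first axis.

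**Lemma 3.6.**

*(a) $\Omega\subset\mathcal E\times\mathbb C^{d-1}$.*

*(b) $\Omega$ contains a neighborhood of each point of $\mathcal E\times\{0\}$. In particular, $\operatorname{vol}\Omega>0$.*

*(c) If $0<t<\theta$, then $\operatorname{vol}\Omega_t<\operatorname{vol}\Omega$.*

*(d) If $t>\theta$, there is $c>0$ such that $[f](x)\le e^{Q(x)-(1+c)L}$ for all $f\in\mathcal A_\infty(L)$ and real $x$ with $Q(x)\ge tL$.*

*Proof.* (a) Let $L=n\omega$. By (8), a fixed multiple of $e_n\otimes\kappa_{\sqrt Lz'}$ lies in $\mathcal A_\infty(L)$, and so $g_\infty=0$ on $\partial\mathcal E\times\mathbb C^{d-1}$. For $\rho\ge1$, the inclusion $\mathcal A_\infty(\rho^2L)\subset\mathcal A_\infty(L)$ gives $g_\infty(\rho z)\ge\rho^2g_\infty(z)$. Hence $g_\infty$ vanishes outside $\mathcal E\times\mathbb C^{d-1}$.

(b) Given $z_1\in\mathcal E$, choose $\eta>0$ with $y=z_1/\sqrt{1-\eta}\in\mathcal E$. Let $f\in\mathcal A_\infty(L)$ and $|h|\le\delta$. By Lemma 3.3, we may apply Lemma 3.5 at scale $(1-\eta)L$ to the restriction of $W_{\sqrt Lh}f$ to the first axis. This gives $g_\infty((z_1,0)+h)\le(1-\eta)V(y)<0$.

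(c) We modify $e_n$ by reflecting some of its outer zeros inward. Choose $t_1\in(t,\theta)$, put $r=\sigma\sqrt{2t_1}<\ell$, and fix $r'\in(r,\ell)$. With $L=n\omega$, let $\sqrt L\xi_j$ be the zeros of $e_n$ with $\xi_j\in[r',\ell]$. There are at least $cn$ of them. Set

$$
b(z)=\prod_j\frac{\xi_jz-r^2}{r(z-\xi_j)},\qquad f(z)=e_n(z)\,b(z/\sqrt L).
$$

The function $f$ is entire. The identity

$$
|\xi z-r^2|^2-r^2|z-\xi|^2=(\xi^2-r^2)(|z|^2-r^2)
$$

shows that $|b|\le1$ on $[-r,r]$. Applied at the right vertex of $\mathcal E$, it also shows that $B:=\max_{\partial\mathcal E}|b|^2\ge e^{cL}$. By the maximum principle, $|b|^2\le B$ outside $\mathcal E$.

Let $B'$ be the maximum of $[f](\sqrt Lz)$ over $\overline{\mathcal E}$, attained at $y_n$. By (8), $B'\ge Be^{-o(L)}$. By (3),

$$
B'\le\|f\|^2\le CLB'+B\le e^{o(L)}B'.
$$

Consequently $u=(f/\|f\|)\otimes\kappa_0$ satisfies

$$
[u](\sqrt Ly_n,0)=e^{-o(L)},\qquad [u](x)\le e^{Q(x)-(1+c)L+o(L)}\quad\text{when }Q(x)\le t_1L.
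$$

For a small $\beta>0$, we thus have $u\in\mathcal A_t((1+2\beta)L)$. Its shifts by $|h|\le\delta\sqrt L$ lie in $\mathcal A_t((1+\beta)L)$.

Pass to a subsequence with $y_n\to y\in\overline{\mathcal E}$. The shifts show that $g_t$ vanishes on a ball centered at $(y/\sqrt{1+\beta},0)$. By (b), this ball meets $\Omega$ in a set of positive volume.

(d) Restrict $f$ to the complex line through $v=x/|x|$, and define $\sigma_v,\omega_v,\theta_v$ from $Q(v)=1/(2\sigma_v^2)$. Then $\theta_v\le\theta$, and $\omega_v$ stays in a compact subset of $(0,\infty)$.

Write $Q(x)/L=\theta_v\cosh^2s$. Since $\cosh^2s\ge t/\theta>1$, the value $s$ is bounded away from zero. If $s\le\omega_v/2$, the claim follows from Lemma 3.5 and (9). Otherwise $Q(x)/L\ge\sinh(\omega_v)/\omega_v\ge1+c$, and $[f]\le1$ suffices. □

From now on we set

$$
\varepsilon=R_\mu^*(D),\qquad L=\log(1/\varepsilon).
$$

The next theorem shows that truncating below level $\theta L$ reduces the optimal error, and that no subspace which is good for $\mu$ can benefit from this reduction.

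**Theorem 3.7.**

*(a) If $0<t<\theta$, there is $\gamma>0$ such that $R^*_{\mu_{tL}}(D)\le\varepsilon^{1+\gamma}$ for large $D$.*

*(b) For every $t,\gamma>0$, there is $\eta>0$ such that, for large $D$, no $D$-dimensional subspace satisfies both $R_\mu(S)\le\varepsilon^{1-\eta}$ and $R_{\mu_{tL}}(S)\le\varepsilon^{1+\gamma}$.*

*Proof.* (a) Apply Theorem 3.4(b) at scale $L'=(1+2\gamma)L$. For small $\gamma$, the dimension can be taken at most $D$, by Lemma 3.6(c) and Theorem 3.4(c). Then use $\mu_{tL}\le2\mu_{tL'}$.

(b) Assume $\gamma\le1$. We choose small constants $\rho,\beta,\delta,\eta$, in this order, with $\rho\le1$ and $\eta\le\beta/4$. Suppose that such subspaces exist for arbitrarily large $D$.

By Lemma 3.2, every unit vector $f\in S^\perp$ lies in $\mathcal A_\infty((1-\beta/2)L)\cap\mathcal A_{t/2}((1+3\gamma/4)L)$. Lemma 3.3 gives $\delta$, independent of $\eta$, such that

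$$
W_hf\in\mathcal A_\infty((1-\beta)L)\cap\mathcal A_{t/2}((1+\gamma/2)L)\qquad\text{for }|h|\le\delta\sqrt L.
$$

Fix $|z'|\le\delta$ and take $h=\sqrt L(0,z')$. The function

$$
\Psi(z_1)=L^{-1}\log[f]\big(\sqrt L(z_1,z')\big)-V(z_1)
$$

is subharmonic on the cylinder $0<s<\omega/2+2\rho$. On the boundary it satisfies

- $\Psi\le\beta$ on the circle $s=0$;
- $\Psi\le-\gamma/2$ on the part $J$ of that circle where $\theta\cos^2\phi\le t/2$;
- $\Psi\le-V\le C\rho^2$ on the outer circle.

On $s=\omega/4$, the harmonic measure of $J$ is bounded below independently of $\rho$, by monotonicity in the domain. Comparison with a linear function of $s$ shows that it is at least $c\rho$ for $\omega/2\le s\le\omega/2+\rho$. In this band,

$$
\Psi\le\beta+C\rho^2-c\gamma\rho/2.
$$

Choose $\rho$, and then $\beta$, to make the right side negative.

The bound is uniform in $f$, and $V\le0$. Hence $\|P_S\kappa_{\sqrt Lz}\|\to1$ on

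$$
Z=\{z_1:\omega/2<s<\omega/2+\rho\}\times\{|z'|\le\delta\}.
$$

By Theorem 3.4(a), the same holds on $\sqrt{1-\eta}\,\Omega$, which is disjoint from $Z$ by Lemma 3.6(a). Equation (3) and Fatou's lemma give

$$
\operatorname{vol}\Omega=\lim D/L^d\ge(1-\eta)^d\operatorname{vol}\Omega+\operatorname{vol}Z.
$$

Since $Z$ has positive volume and does not depend on $\eta$, this is false for small $\eta$. □

### 3.5. Sample size of kernel PCA

**Lemma 3.8.** *Fix $t\in(0,\infty]$ and $\tau>\min(t,\theta)$. Let $\hat\nu$ be the empirical measure of $N\ge e^{\tau L}$ independent points from $\nu=\mu_{tL}$. Then*

$$
\sup_{\dim S=D}\Big|\frac{R_{\hat\nu}(S)}{R_\nu(S)}-1\Big|\to0\quad\text{in probability}.
$$

*Proof.* For $\lambda>0$, consider the leverage function

$$
\Lambda_\nu(x)=\langle(T_\nu+\lambda)^{-1}k_x,k_x\rangle=\sup\{|f(x)|^2:\|f\|_\nu^2+\lambda\|f\|^2\le1\}.
$$

We first find $t_1<\tau$ and $\lambda$ such that

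$$
e^{-CL}\le\lambda\le e^{-cL}R^*_\nu(D),\qquad \Lambda_\nu\le e^{Q+o(L)}\ \ \nu\text{-a.e.},\qquad \int_{Q>t_1L}\Lambda_\nu\,d\nu\to0. \tag{10}
$$

*Case $t\le\theta$.* Take $t_1=t$. Since $D=O(L^d)$, the functions $f=e^{-|x|^2/2}P(x/\sqrt L)$ with $\deg P\le CL$ form a space of dimension greater than $D$. Write $P_\alpha$ for the monomial coefficients. A Legendre expansion on a cube inside $\{Q\le t\}$ gives

$$
\|f\|^2=\sum_\alpha|P_\alpha|^2\frac{\alpha!}{L^{|\alpha|}}\le e^{O(L)}\int_{Q\le t}|P|^2\le e^{O(L)}\|f\|_\nu^2.
$$

By the min-max principle, $R_\nu^*(D)\ge e^{-O(L)}$. Now (10) follows from Lemma 3.2, with $\lambda=e^{-KL}$ and $K$ large.

*Case $t>\theta$.* Choose $t_1$ and $\beta>0$ with $(1+\beta)\theta<t_1<\min(t,\tau)$. Put $M=(1+\beta)L$ and $\lambda=e^{-M}$. Lemma 3.2 gives $\Lambda_\mu\le e^{Q+o(L)}$. It also shows that $e^{-M/2-o(L)}f\in\mathcal A_\infty(M)$ for every $f$ in the supremum defining $\Lambda_\mu$. By Lemma 3.6(d), $\Lambda_\mu\le e^{Q-cL}$ on $\{Q>t_1L\}$. Since $\Lambda_\mu\le e^M$ everywhere,

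$$
\int_{Q>t_1L}\Lambda_\mu\,d\mu\le e^{-cL+o(L)}+e^M\mu(Q>2M)\to0.
$$

Because $k_x\otimes k_x\preceq\Lambda_\mu(x)(T_\mu+\lambda)$, this implies $T_\nu+\lambda\succeq(1-o(1))(T_\mu+\lambda)$. In particular, $\Lambda_\nu\le2\Lambda_\mu$. By (6), the $(D+1)$th eigenvalue of $T_\mu$ is at least $e^{-L-o(L)}$, and the same is then true of $T_\nu$. This proves (10).

In both cases, put $\Delta=(T_\nu+\lambda)^{-1/2}(T_{\hat\nu}-T_\nu)(T_\nu+\lambda)^{-1/2}$. Split each summand according to whether $Q\le t_1L$. Using the Hilbert–Schmidt variance for the first part and the triangle inequality for the second, we get

$$
\mathbb E\|\Delta\|\le\Big(\frac1N\int_{Q\le t_1L}\Lambda_\nu^2\,d\nu\Big)^{1/2}+2\int_{Q>t_1L}\Lambda_\nu\,d\nu\to0,
$$

because the first integral is at most $e^{t_1L+o(L)}$.

Theorem 3.4(b) provides a deterministic $S_1$ with $\dim S_1=O(L^d)$ and $R_\nu(S_1)\le\lambda$. By Markov's inequality, $R_{\hat\nu}(S_1)\le L\lambda$ with probability tending to one. For any $S$, the space $S^\perp$ is the orthogonal sum of $(S+S_1)^\perp$ and a space of dimension at most $\dim S_1$. Therefore, simultaneously for all $S$,

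$$
|R_{\hat\nu}(S)-R_\nu(S)|\le\|\Delta\|\big(R_\nu(S)+\lambda\dim S_1\big)+L\lambda.
$$

The first condition in (10) completes the proof. □

We can now prove the main result.

**Theorem 3.9.** *Let $\mu$ have Gaussian tails, let $\varepsilon=R^*_\mu(D)$, and let $D\to\infty$. Let $\hat S$ be the $D$-dimensional kernel PCA subspace of $N$ independent samples.*

*(a) Suppose $N\ge\varepsilon^{-\tau}$ with $\tau>\theta$. For samples from $\nu=\mu$, or from $\nu=\mu_{tL}$ with any fixed $t>0$,*

$$
R_\nu(\hat S)/R^*_\nu(D)\to1\quad\text{in probability}.
$$

*(b) Suppose $N=\varepsilon^{-\tau+o(1)}$ with $0<\tau<\theta$. There is $\eta>0$ such that, for samples from $\mu$,*

$$
\mathbb P\big(R_\mu(\hat S)>\varepsilon^{1-\eta}\big)\to1.
$$

*(c) Suppose $N\le\varepsilon^{-\tau}$ with $0<\tau<t<\theta$. There is $\eta>0$ such that every rule, possibly randomized, that maps $N$ samples to a $D$-dimensional subspace $S$ satisfies*

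$$
\max_{\nu\in\{\mu,\,\mu_{tL}\}}\mathbb P_\nu\big(R_\nu(S)>\varepsilon^{-\eta}R_\nu^*(D)\big)\ge\tfrac12-o(1).
$$

*Proof.* (a) This follows from Lemma 3.8, because $\hat S$ minimizes $R_{\hat\nu}$.

(b) Choose $0<t_0<\tau<t<\theta$. All the following statements hold with probability tending to one. By (2), the whole sample lies in $\{Q\le tL\}$. Conditionally on this event, it is a sample from $\mu_{tL}$. Theorem 3.7(a) and Markov's inequality give

$$
R_{\hat\mu}(\hat S)\le R_{\hat\mu}(S_{\mu_{tL}})\le L\varepsilon^{1+\gamma}.
$$

At least half of the points lie in $\{Q\le t_0L\}$. Given their number, they are independent with law $\mu_{t_0L}$. Since Lemma 3.8 is uniform in $S$,

$$
R_{\mu_{t_0L}}(\hat S)\le4R_{\hat\mu}(\hat S)\le\varepsilon^{1+\gamma/2}.
$$

Theorem 3.7(b) now forces $R_\mu(\hat S)>\varepsilon^{1-\eta}$.

(c) By Theorem 3.7, for small $\eta$ no subspace is within a factor $\varepsilon^{-\eta}$ of optimal for both distributions. The two laws of the sample are at total variation distance at most $N\mu(Q>tL)\to0$. The two success probabilities therefore sum to at most $1+o(1)$. □

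The same threshold governs the spectral error used in [10]. On $m$ fresh points from $\mu$, the quantity $m^{-1}\|K_{\rm true}-K_{\rm app}\|_2$ tends to $r(S)=\|P_{S^\perp}T_\mu P_{S^\perp}\|$ as $m\to\infty$. Splitting $S^\perp$ as in Lemma 3.8 gives $r(S)\le R_\mu(S)\le O(L^d)\,r(S)+\varepsilon^2$, so the two errors have the same exponent.

### 3.6. Application to fitted distributions

For a mixture, the next theorem concerns the exact eigenfunctions of the fit. It does not cover the componentwise approximation in [10, Section 3.4].

**Theorem 3.10.**

*(a) Let $\mu$ be a nondegenerate Gaussian or a finite mixture of such Gaussians. Let $\nu$ be a model of the same form whose weights, means and covariances have errors $O_P(N^{-1/2})$. As $N,D\to\infty$,*

$$
R_\mu(S_\nu)\le(1+2\varepsilon)\,e^{O_P(L/\sqrt N)}\,\varepsilon.
$$

*In particular, $R_\mu(S_\nu)/\varepsilon\to1$ in probability if $N/L^2\to\infty$.*

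*(b) Let $\mu=N(0,\sigma^2I)$ and $N=O(L^2)$. There are $c>0$ and $\sigma'=\sigma+O(1/L)$ with the following property for large $D$. For every rule, one of $\nu=\mu$ and $\nu=N(0,\sigma'^2I)$ satisfies $\mathbb P_\nu(R_\nu(S)>(1+c)R_\nu^*(D))\ge c$.*

*Proof.* (a) Comparing corresponding components gives $|\log(d\nu/d\mu)|\le\delta(1+|x|^2)$ with $\delta=O_P(N^{-1/2})$. Fix $K$ so that, whenever $\delta$ is small enough, both measures give mass at most $\varepsilon^2$ to $\{|x|^2>KL\}$. Put $q=e^{\delta(1+KL)}$. The integrand defining $R$ lies in $[0,1]$, so

$$
R_\mu(S_\nu)\le qR_\nu(S_\nu)+\varepsilon^2\le qR_\nu(S_\mu)+\varepsilon^2\le q^2(\varepsilon+2\varepsilon^2).
$$

(b) The eigenvectors $e_\alpha$ are products of (7), with eigenvalues proportional to $e^{-\omega|\alpha|}$. Let the $D$th eigenvalue $\lambda_*$ have degree $n$, so that $n\sim L/\omega$. Let $\Pi_<$ and $\Pi_>$ project onto degrees below and above $n$. Primes denote the same objects for $\sigma'$, for which $n$ is unchanged.

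We have $R_\mu^*(D)\le Cn^{d-1}\lambda_*$. Since $\sum_\alpha\|P_Se_\alpha\|^2=D$, we also have

$$
R_\mu(S)-R^*_\mu(D)\ge(1-e^{-\omega})\lambda_*\big(\|P_{S^\perp}\Pi_<\|_{\rm HS}^2+\|P_S\Pi_>\|_{\rm HS}^2\big).
$$

If $S$ is within a factor $1+c$ of optimal for both distributions, it follows that

$$
\|\Pi_>'\Pi_<\|_{\rm HS}^2\le\big(\|\Pi'_>P_S\|_{\rm HS}+\|P_{S^\perp}\Pi_<\|_{\rm HS}\big)^2\le Cc\,n^{d-1}. \tag{11}
$$

Let $A_i$ be the operator that lowers $\alpha_i$ by one and multiplies by $\sqrt{\alpha_i}$. By (7) and the Hermite recurrence, multiplication by $x_i$ equals $\cosh r\,A_i^*+\sinh r\,A_i$, where $\tanh r=e^{-\omega}$. Multiplication by $x_i$ does not depend on $\sigma$. Hence $A_i'=\cosh u\,A_i-\sinh u\,A_i^*$, where $u=r'-r$.

Choose $\sigma'$ so that $u=K/n$, with $K$ a large constant. The degree operators $G=\sum_iA_i^*A_i$ and $G'$ satisfy

$$
G'=G+\sinh^2u\,(2G+d)-\tfrac12\sinh(2u)\sum_i\big(A_i^2+A_i^{*2}\big).
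$$

For $|\alpha|=n-1$, let $Y$ have the spectral distribution of $G'-(n-1)$ in the vector $e_\alpha$. This variable is integer-valued. Applying the displayed operator once and twice gives

$$
\mathbb EY=O(K^2/n),\qquad \mathbb EY^2\ge u^2\sum_i(\alpha_i+1)^2\ge K^2/d,\qquad\mathbb EY^4\le CK^4.
$$

Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$. Thus $\mathbb EY_+\ge c_1K$ for large $n$, with $c_1$ independent of $K$. On the other hand, $\mathbb EY_+\le1+CK\,\mathbb P(Y\ge2)^{1/2}$. For large $K$, we conclude that

$$
\|\Pi'_>e_\alpha\|^2=\mathbb P(Y\ge2)\ge c_2>0.
$$

Summing over $|\alpha|=n-1$ contradicts (11) when $c$ is small. Hence no subspace succeeds for both distributions.

The Kullback–Leibler divergence between the two laws of the sample is $O(N/n^2)=O(1)$. By the Bretagnolle–Huber inequality [19], the two failure probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. □

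## 4. Examples

Table 1 evaluates (1). The exponent increases from $0$ to $1$ with the ratio of the data variance to the squared bandwidth. The exponent $1$ in the general bounds is therefore not sharp for any fixed Gaussian mixture, although no smaller exponent works for all of them.

| $\sigma^2$ | 0.01 | 0.1 | 1 | 10 |
|---|---|---|---|---|
| $\theta$ | 0.424 | 0.682 | 0.929 | 0.992 |

Table 1. Threshold exponent of kernel PCA.

For standard normal data on the line, $\varepsilon=e^{-\omega D}$ and $\theta\omega=2/\sqrt5$. The threshold for kernel PCA is $e^{2D/\sqrt5+o(D)}$ samples. The sample mean and variance give asymptotically optimal features as soon as $N/D^2\to\infty$.

The synthetic Gaussian experiment in [10] corresponds to $\sigma^2=0.1$. It has $d=10$ and $D\le2560$, so the optimal features have degree at most five. Our asymptotic results make no numerical prediction at that size.

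## 5. Conclusion

We compared two estimates from which Gaussian kernel eigenfunctions can be computed. The empirical measure becomes optimal at $\varepsilon^{-\theta}$ samples, when the sample reaches the level $Q=\theta\log(1/\varepsilon)$ beyond which the leading eigenfunctions carry negligible mass. A correctly specified model extrapolates to that level from polylogarithmically many samples. This gain requires trusting the model's tails, since any method that also adapts to truncation has a threshold at least as high as that of kernel PCA.

Two directions remain. The first is to refine the threshold. We have not determined the best $\eta$ in Theorem 3.9(b) or the behavior at $\tau=\theta$, and for $N=\varepsilon^{-o(1)}$ our only lower bound is the two-distribution bound in part (c). The second is to let the dimension grow with $D$, which would bring the analysis closer to image features.
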